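# Extra arms versus optimal play in multi-choice bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note considers discounted bandits with $k$ simultaneous plays and independent, ex ante identical arms whose mean rewards are bounded and nonnegative. The Gittins rule with $\lceil(2-1/k)N\rceil$ arms earns at least the optimal payoff from $N$ arms, and this number is exact for $N=k+1$. For large $N$, the worst-case factor is $2-(1+o(1))\sqrt{\ln k/k}$ as $k\to\infty$. For fixed $k\ge2$ and a fixed discount factor, the worst-case number of extra arms is logarithmic in $N$ and is determined up to an additive constant. Neither asymptotic guarantee can be improved by any policy that ignores the number of arms until they run out. With a positive switching cost, such policies admit no guarantee of this kind.

*JEL classification:* C61; D81; D83

*Keywords:* Multi-armed bandits; Gittins index; Stationary bandits; Competition complexity

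## 1. Introduction

The Gittins rule need not be optimal when several arms are operated at once. Bergemann and Välimäki (2001) showed that it becomes optimal again in the stationary bandit of Banks and Sundaram (1992), where ex ante identical arms are in unlimited supply. They also showed that, in a given environment, its loss vanishes as a finite supply grows. This note asks how far that conclusion can be strengthened. If a firm with $k$ vacancies hires as though applicants will never run out, how many applicants does it need to do as well as a firm that has $N$ applicants and acts optimally?

Without switching costs, $\lceil(2-1/k)N\rceil$ applicants suffice for every prior and every discount factor, provided mean rewards are bounded and nonnegative. An example shows that this number cannot be reduced when $N=k+1$ (Theorem 1). In large markets the exact worst-case factor is
$$2-(1+o(1))\sqrt{\frac{\ln k}{k}}\qquad(k\to\infty)$$
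(Theorem 2). If $k\ge2$ and the discount factor $\delta$ are fixed, the worst-case number of extra arms is
$$\frac{k(k-1)}{\ln(1/\delta)}\,\ln\frac{N}{\ln N}+O(1)$$
(Theorem 3). The last two lower bounds use sampling processes with three types, chosen as a function of $N$. They apply to every policy that must work for all market sizes and learns the size only when untried arms run out. They therefore measure the cost of the stationary idealization itself. With any positive switching cost, no number of extra arms covers that cost in all environments (Theorem 4).

Earlier work on multiple plays compares policies on the same set of arms. Pandelis and Teneketzis (1999) give a sufficient condition for optimality of the Gittins rule. Glazebrook and Wilkinson (2000) bound the loss of index-based policies at small discount rates. Farias and Madan (2011) and Guha and Munagala (2013) obtain constant fractions of the optimum from relaxations. I know of no earlier bound on the number of extra arms that removes the loss altogether.

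The form of the question comes from Bulow and Klemperer (1996), who compared a simple auction having one more bidder with the optimal auction. Its closest dynamic counterpart is Brustle et al. (2024). They show that no bounded number of extra i.i.d. draws lets optimal stopping without recall match the expected maximum for all distributions. The upper bounds below use the prevailing charges of Weber (1992) and a scheduling argument of the kind found in Graham (1966) and Phillips et al. (2002), where the number $2-1/k$ also appears.

## 2. Basic model

Periods are $t=0,1,\dots$. An *environment* consists of a discount factor $\delta\in(0,1)$ and the law of one arm. The state $\pi$ of an arm is its observed history. It starts at $\varnothing$ and changes only when the arm is operated. An operation in state $\pi$ has mean reward $r(\pi)$, where $r$ is bounded and nonnegative. The arms are independent copies of one another. In a *sampling process*, the rewards of an arm are i.i.d. given its unknown type.

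A policy, possibly randomized, operates a set $A_t$ of at most $k$ arms in each period. Let $V^\sigma(k,N)$ be the expected discounted reward of policy $\sigma$ with $N\ge k$ arms. Let $V(k,N)$ be the optimal value, which is nondecreasing in $N$, and let $V(k)$ be the optimal value with infinitely many arms.

Write $\pi(n)$ for the state after $n$ further operations from $\pi$, and put
$$Q(\pi,\lambda)=\sup_{\tau\ge1}\mathbb E\sum_{n<\tau}\delta^n\big(r(\pi(n))-\lambda\big)=r(\pi)-\lambda+\delta\,\mathbb E\,Q^+(\pi(1),\lambda),$$
where $\tau$ is a stopping time and $x^\pm=\max\{\pm x,0\}$. The Gittins index $m(\pi)$ is the zero of $Q(\pi,\cdot)$, and $Q(\pi,\lambda)$ has the sign of $m(\pi)-\lambda$. Let $m_0=m(\varnothing)$.

The *Gittins rule* $G$ operates the $k$ arms of highest index, with ties going to lower labels. It agrees with the $k$-rule of Bergemann and Välimäki while untried arms last, and recalls abandoned arms afterwards. Their Theorem 1 states that this rule is optimal with infinitely many arms and that $V(k)=km_0/(1-\delta)$.

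Let $M(k,N)$ be the least $M\ge N$ such that
$$V^G(k,M')\ge V(k,N)\quad\text{for all }M'\ge M\text{ and all environments.}$$
Define $M_\delta(k,N)$ in the same way, using only environments with discount factor $\delta$.

The lower bounds cover a wider class of policies. A *size-blind* policy may depend on $k$ and on the environment, but not on the number of arms. In each period it proposes some tried arms and requests some untried ones, which are supplied in order of their labels. The first time a request cannot be met, the policy learns the number of arms and may revise its proposal. It is unrestricted from then on.

A sequence $(M_N)_{N\ge k}$ with $M_N\ge N$ is *sufficient* for a class of environments if each environment in the class has a size-blind policy $\sigma$ with
$$V^\sigma(k,M_N)\ge V(k,N)\quad\text{for all }N\ge k.\tag{1}$$
Since $G$ is size-blind, $M(k,N)$ and $M_\delta(k,N)$ are sufficient for their respective classes.

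Finally, we recall Weber's accounting in a form suited to multiple plays. Charge $\lambda_t^i$ for operating arm $i$ in period $t$. The charge is either the constant $m_0$ or the *prevailing charge* $\underline m_t^i=\min_{s\le t}m(\pi_s^i)$. In both cases, every policy satisfies
$$\mathbb E\sum_t\delta^t\sum_{i\in A_t}\big(r(\pi_t^i)-\lambda_t^i\big)=-\mathbb E\sum_t\delta^t\Big[\sum_{i\in A_t}Q^-(\pi_t^i,\lambda_t^i)+(1-\delta)\sum_{i\notin A_t}Q^+(\pi_t^i,\lambda_t^i)\Big].\tag{2}$$
To see this, put $\Phi_t=Q^+(\pi_t^i,\lambda_t^i)$, so that $\Phi_0=0$. We have $\Phi_{t+1}=Q^+(\pi_{t+1}^i,\lambda_t^i)$, since both sides vanish when the charge falls. The conditional mean of
$$\mathbf 1\{i\in A_t\}\big(r(\pi_t^i)-\lambda_t^i\big)+\delta\Phi_{t+1}-\Phi_t$$
is therefore $-Q^-$ if $i$ is operated and $-(1-\delta)Q^+$ otherwise. Multiplying by $\delta^t$ and summing over $t$ and $i$ gives (2). Only boundedness of $r$ was used. With the constant charge, (2) also gives the formula for $V(k)$ whenever $m_0\ge0$.

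## 3. The number of extra arms

### 3.1. An example with $k+1$ arms

We first show that, for $k\ge2$, the Gittins rule can earn less from $2k$ arms than can be earned from $k+1$.

The first operation of an arm pays $1+\eta$ and reveals whether the arm is *durable*, which has probability $p$, or *perishable*. A durable arm pays 1 ever after. A perishable arm pays $1+\eta/n$ on its $n$th operation for $n\le kv+1$, and 0 afterwards. Here $\eta>0$ is small and $v$ is a large integer. Rewards never rise, so each index equals the current reward. The *age* of an arm is the number of times it has been operated.

With $2k$ arms, the Gittins rule tries them all in the first two periods. Suppose that exactly $k-1$ are durable. The rule then rotates the $k+1$ perishable arms, always resting an oldest one, and exhausts them in $(k+1)v$ further periods. From then on one slot earns nothing. Hence
$$k-(1-\delta)V^G(k,2k)\ge\binom{2k}{k-1}p^{k-1}(1-p)^{k+1}\delta^{(k+1)v+2}-k\eta.$$

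With $k+1$ arms, try them all in the first two periods while filling every slot. Then always rest an oldest perishable arm, or any arm if none is perishable. If there are $n\ge1$ perishable arms, their ages differ by at most one and are at most $3+(1-1/n)t$ in period $t$. Every slot earns at least 1 while this bound is at most $kv$. Separating $n=k+1$ from $n\le k$ gives
$$k-(1-\delta)V(k,k+1)\le k(1-p)^{k+1}\delta^{(k+1)v-6}+k\delta^{k^2v/(k-1)-6}.$$

Since $\binom{2k}{k-1}\ge2k$, we can fix $p,\delta<1$ with $\binom{2k}{k-1}p^{k-1}\delta^8>k$. Since $k^2/(k-1)>k+1$, taking $v$ large and then $\eta$ small yields
$$V^G(k,2k)<V(k,k+1).\tag{3}$$
The Gittins rule loses because it consumes perishable arms in slots that durable arms could have filled.

### 3.2. A bound for all environments

**Theorem 1.** *For all $N\ge k\ge1$,*
$$M(k,N)\le\lceil(2-1/k)N\rceil.$$
*For every $k\ge2$, equality holds at $N=k+1$, where $M(k,k+1)=2k+1$.*

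The proof compares policies one index level at a time. Draw the path of each arm in advance. For $0\le\lambda<m_0$, let $T_i=T_i(\lambda)\in\{1,2,\dots,\infty\}$ be the number of operations after which the index of arm $i$ is first at most $\lambda$. The $T_i$ are i.i.d. Call arm $i$ *unfinished* until it has been operated $T_i$ times, that is, while $\underline m_t^i>\lambda$.

Let $D_t=D_t(\lambda)$ be $kt$ minus the number of operations of unfinished arms before period $t$. Every policy with $N$ arms satisfies
$$D_t\ge\Big(kt-\sum_{i\le N}\min\{T_i,t\}\Big)^+.\tag{4}$$
For a sequence $D$ with $D_0=0$, define
$$\Lambda(D)=(1-\delta)\sum_{t\ge0}\delta^t(D_{t+1}-D_t)=(1-\delta)^2\sum_{t\ge1}\delta^{t-1}D_t.$$
If $D_t=(t-x)^+$ for an integer $x\ge0$, then $\Lambda(D)=\delta^x$. For real $x\ge0$, it therefore lies between $\delta^{x+1}$ and $\delta^{x-1}$.

**Lemma 1.** *Every policy $\sigma$ with $N$ arms satisfies*
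$$km_0-(1-\delta)V^\sigma(k,N)\ge\int_0^{m_0}\mathbb E\,\Lambda(D(\lambda))\,d\lambda.$$
*The Gittins rule gives equality. At every level and in every period, it operates either $k$ unfinished arms or all of them.*

**Proof.** By (2), the payoff is at most the expected discounted sum of prevailing charges. Equality holds if every resting arm has index equal to its prevailing charge. Writing $\underline m=\int_0^{m_0}\mathbf 1\{\underline m>\lambda\}\,d\lambda$ gives the inequality.

It remains to show that under $G$, in every period, (a) resting arms have $m=\underline m$, and (b) the operated arms have the $k$ highest prevailing charges. Both hold in period 0. Suppose that they hold in period $t$, and let arm $i$ have $m>\underline m$ in period $t+1$. Then $i\in A_t$ and its charge has not changed. Its index thus strictly exceeds those of all arms outside $A_t$, so $i\in A_{t+1}$. This proves (a).

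The charge of such an arm $i$ is at least the index of every arm outside $A_t$. It is also at least the index of any arm dropped from $A_t$, because a dropped arm ranks below some arm that enters. Every other member of $A_{t+1}$ has charge equal to its index. This proves (b). □

**Lemma 2.** *Fix $\lambda$ and $t$, and suppose that $D_t>0$ under the Gittins rule. Then there is a set $U$ of $j\le k-1$ arms, each with $T_i\ge2$, such that $F=\sum_{i\notin U}T_i$ satisfies*
$$D_t\le(1-j/k)(kt-F).$$

**Proof.** Let $u<t$ be the first period with fewer than $k$ unfinished arms. From then on every unfinished arm is operated. Let $U$ be the set of arms still unfinished at the start of period $t$. Each was operated in period $u$, so each has $T_i\ge2$. Moreover,
$$kt-D_t\ge ku+j(t-u)\qquad\text{and}\qquad kt-D_t\ge F+j(t-u).$$
Average these inequalities with weights $j/k$ and $1-j/k$. □

**Proof of Theorem 1.** Step 1 reduces the comparison to an inequality on each sample path, and Step 2 verifies it.

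*Step 1:* Run the Gittins rule on $M$ arms. Independently, choose a uniformly random subset $R$ of $N$ arms. Fix $\lambda$ and $t\ge1$, and put $Y_i=\min\{T_i/t,1\}$. By (4) and exchangeability, every policy with $N$ arms has
$$\mathbb ED_t\ge t\,\mathbb E\Big(k-\sum_{i\in R}Y_i\Big)^+.$$
On a path where the Gittins rule has $D_t>0$, take $U$, $j$ and $F$ from Lemma 2, and put $f=F/t<k$. By Lemmas 1 and 2, we obtain $V^G(k,M)\ge V(k,N)$ provided that on all such paths
$$\mathbb E_R\Big(k-\sum_{i\in R}Y_i\Big)^+\ge\frac{(k-j)(k-f)}k,\tag{5}$$
where $\mathbb E_R$ averages over $R$ only.

*Step 2:* The left side of (5) is at least $k-(N/M)(j+f)$. Hence (5) holds whenever
$$(1-N/M)(j+f)\ge jf/k.\tag{6}$$
From $f\le k$ and $j\le k-1$ we get $(2k-1)jf\le k(k-1)(j+f)$. So (6) holds if $1-N/M\ge(k-1)/(2k-1)$, which is the condition $M\ge(2-1/k)N$.

For $k\ge2$ and $N=k+1$ the bound equals $2k+1$, and (3) shows that it is attained. □

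### 3.3. Size-blind policies

The first observation is that (1) leaves a size-blind policy little freedom.

**Lemma 3.** *Let $m_0>0$. A size-blind policy satisfying (1) is optimal with infinitely many arms. If a size-blind policy is optimal with infinitely many arms, then almost surely each of its proposals, up to and including the first unmet request, fills all $k$ slots, includes every arm with index above $m_0$, and includes no arm with index below $m_0$.*

**Proof.** With $M$ arms, no request fails before period $\lfloor M/k\rfloor$. The payoff of a size-blind policy therefore converges to its payoff with infinitely many arms. Applied to $G$, this gives $V(k,N)\to V(k)$. Taking limits in (1) proves the first claim.

By (2) with the constant charge $m_0$, a policy earns $km_0/(1-\delta)$ only if it fills every slot and all terms on the right of (2) vanish almost surely. The finite and infinite problems generate the same proposals through the first unmet request. □

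We apply this to the following sampling process, with parameters $p,\eta\in(0,1)$ and $q\in(0,1]$. An arm is *safe* with probability $p$ and *risky* otherwise. A risky arm is *good* with probability $\eta$ and *bad* otherwise. A safe arm always pays 1. A risky arm pays 0 with probability $1-q$. With probability $q$ it pays $h/q$ if it is good, and $\pm\frac12$ with equal probabilities if it is bad.¹ The number $h>1$ is defined by
$$\eta h-1+q\eta(h-1)\frac{\delta}{1-\delta}=\eta.\tag{7}$$

The first operation reveals whether an arm is safe. A risky arm stays *unresolved* until its first nonzero payment. Let $Z_i$ be the number of operations this takes, with $Z_i=0$ for a safe arm. Among the first $n$ arms, let $J_n$ be the number of safe arms, $S_n$ the sum of the $Z_i$, and $Z_n^*$ their maximum. Define
$$L(M)=\mathbb E\Big[(k-J_M)^+\,\delta^{S_M/k+kZ_M^*+1}\Big].$$
This quantity is nonincreasing in $M$ and does not depend on $\eta$.

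Call an operation *productive* if the arm is not already known to be bad. Let $\tilde D_t$ be $kt$ minus the number of productive operations before period $t$.

**Lemma 4.** *Fix $\delta,p,q$, and let $(M_N)$ be sufficient for these environments as $\eta$ ranges over $(0,1)$. Suppose that, when all risky arms are bad, some policy with $N$ arms has $\mathbb E\Lambda(\tilde D)\le\ell$. Then $L(M_N)\le\ell$.*

**Proof.** We compute payoffs, order the indices, and then bound the payoff of a size-blind policy.

*Step 1:* Let $P$ be the expected discounted number of productive operations, so that $(1-\delta)P=k-\mathbb E\Lambda(\tilde D)$. Subtract 1 from the reward of each productive operation. An operation of an unresolved risky arm, including its first, then has net mean $\eta h-1$. With probability $q\eta$ it reveals a good arm. The later net rewards of that arm are worth at most $(h-1)\delta/(1-\delta)$, with equality if it is kept forever. Safe arms and known bad arms contribute nothing.

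By (7), every policy earns at most $(1+\eta)P$, and a policy that keeps all known good arms earns at least $P$. Follow the policy in the statement until a good arm is revealed, and thereafter operate just the known good arms. A good arm exists with probability $O(\eta)$, so
$$(1-\delta)V(k,N)\ge k-\ell-O(\eta).$$

*Step 2:* Operating an untried arm until it is known to be safe or bad gives a positive net reward. Hence $m_0>1$, and known safe and bad arms have indices below $m_0$. If $\pi$ is the state of an arm known to be risky but unresolved, then
$$0=Q(\varnothing,m_0)=p(1-m_0)+(1-p)Q(\pi,m_0).$$
Thus $m(\pi)>m_0$.

*Step 3:* Let $\sigma$ satisfy (1) and run it on $M=M_N$ arms. Consider a path with no good arm and with $J_M<k$. Let $t^*$ be the period of the first unmet request. By Lemma 3, every earlier slot is filled with an untried or unresolved arm. Hence $kt^*\le S_M+J_M$, and so $t^*\le S_M/k+1$.

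Lemma 3 also implies that fewer than $k$ arms are untried or unresolved in period $t^*$. At most $kZ_M^*$ productive operations of risky arms remain, and safe arms fill at most $J_M$ slots per period. Therefore
$$\tilde D_t\ge(k-J_M)(t-t^*-kZ_M^*)^+.$$
It follows that $(1-\delta)V^\sigma(k,M)\le k-L(M)+O(\eta)$, uniformly in $\sigma$. Combine this with Step 1 and (1), and let $\eta\to0$. □

¹ Bergemann and Välimäki assume strictly positive means. Adding $\eta$ to every payment achieves this. It shifts all indices equally and changes only the $O(\eta)$ terms in the proofs.

### 3.4. Large markets

**Theorem 2.** *Fix $\theta>0$ and put $\gamma=2-\theta\sqrt{\ln k/k}$. The following hold for all sufficiently large $k$.*

1. *If $\theta<1$, then $M(k,N)\le\lceil\gamma N\rceil$ for all large $N$.*
2. *If $\theta>1$, then every sequence sufficient for three-type sampling processes with arbitrary discount factors has $M_N>\gamma N$ for all large $N$.*

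*In particular, the upper and lower limits of $M(k,N)/N$ as $N\to\infty$ both equal $2-(1+o(1))\sqrt{\ln k/k}$ as $k\to\infty$.*

**Proof.** Write $\varepsilon=2-\gamma$. Both parts use the following estimate. Let $X$ be Poisson with mean of order $k$, or binomial with $k$ trials and success probability tending to $1/2$. If $y$ lies $(\theta+o(1))\sqrt{\ln k}$ standard deviations below $\mathbb EX$, then
$$\mathbb E(y-X)^+\ge k^{(1-\theta^2)/2-o(1)}.\tag{8}$$
Indeed, by Stirling's formula, each integer in $[y-2\sqrt k,\,y-\sqrt k]$ has probability $k^{-(1+\theta^2)/2+o(1)}$.

Step 1 proves the first part. Steps 2 and 3 prove the second.

*Step 1:* Put $\rho=1/\gamma$ and $b=2\rho-1\sim\varepsilon/2$. Since $V(k,N)$ is nondecreasing in $N$, it suffices to prove (5) for $N=\lfloor\rho M\rfloor$ and all large $M$.

If $j+f\le4(1-\rho)k$, then (6) follows from $jf\le(j+f)^2/4$. Otherwise $(k-j)+(k-f)<2bk$, and the right side of (5) is less than $b^2k=O(\ln k)$.

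Given $R\cap U$, the mean of $\sum_{i\in R\setminus U}Y_i$ is at most $Nk/(M-k)$. By Jensen's inequality and $|U|\le k$, the left side of (5) is at least
$$\mathbb E\Big(k-\frac{Nk}{M-k}-|R\cap\{1,\dots,k\}|\Big)^+.$$
This bound does not depend on the environment or the path. As $M\to\infty$ it converges to $\mathbb E((1-\rho)k-X)^+$, where $X$ is binomial with parameters $k$ and $\rho$.

The point $(1-\rho)k$ lies $bk$ below the mean, and the standard deviation is asymptotic to $\sqrt k/2$. Thus (8) applies. For $\theta<1$ and large $k$, the limit strictly exceeds $b^2k$, which proves (5) for all large $M$.

*Step 2:* Let $X_a$ be Poisson with mean $a$. We claim, for any $k$ and any $\gamma\ge1$, that the conclusion of the second part holds if there are $a,w>0$ with
$$e^{-\gamma w/k}\,\mathbb E(k-X_{\gamma a})^+>\mathbb E\big[(k-X_a)e^{-w/(k-X_a)};\,X_a<k\big].\tag{9}$$

Use Lemma 4 with $p=a/N$, $q=1/N$ and $\delta=e^{-w/N^2}$. For $M=\lfloor\gamma N\rfloor$ and $N\to\infty$, the count $J_M$ converges in law to $X_{\gamma a}$. Also $S_M/N^2\to\gamma$ in probability, since $\operatorname{Var}S_M=O(N^3)$. A union bound gives $Z_M^*/N^2\to0$ in probability. So $L(M)$ converges to the left side of (9).

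With $N$ arms, first operate each arm once, $k$ at a time. This leaves fewer than $k$ slots empty in total. If $J_N\ge k$, then operate $k$ safe arms forever. Otherwise keep all safe arms in use, and fill the other $k-J_N$ slots with unresolved arms for as long as possible. When all risky arms are bad, the first period $u$ in which this is impossible satisfies $N+(k-J_N)u\ge S_N-kZ_N^*$. We may therefore take
$$\ell=k(1-\delta)+\mathbb E\Big[(k-J_N)\,\delta^{(S_N-N-kZ_N^*)^+/(k-J_N)};\,J_N<k\Big].$$
This converges to the right side of (9). For large $N$ we get $L(\lfloor\gamma N\rfloor)>\ell\ge L(M_N)$, and hence $M_N>\gamma N$.

*Step 3:* Take $a=(1+\varepsilon)k/\gamma$ and $w=\varepsilon k^2/2$. Then $e^{-\gamma w/k}=e^{-\varepsilon k}k^{\theta^2/2}$. By (8), the left side of (9) is at least
$$e^{-\varepsilon k}k^{1/2-o(1)}.$$
For $0\le x<k$ we have $w/(k-x)\ge4wx/k^2=2\varepsilon x$. The right side of (9) is thus at most
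$$k\,\mathbb Ee^{-2\varepsilon X_a}=k\,e^{-a(1-e^{-2\varepsilon})}=k\,e^{-\varepsilon k-\varepsilon^2k/2+O(\varepsilon^3k)}=e^{-\varepsilon k}k^{1-\theta^2/2+o(1)}.$$
For $\theta>1$ and large $k$, inequality (9) follows. □

Condition (9) is also informative for small $k$. With $k=2$, $a=3$, $w=4$ and $\gamma=1.16$, it reads $5.48e^{-5.8}>2e^{-5}+3e^{-7}$, which holds. So two slots can require 16% more arms, however large the market.

### 3.5. A fixed discount factor

The construction in Theorem 2 lets patience grow with the market. When $\delta$ is fixed, far fewer arms are needed, although no constant number suffices.

**Theorem 3.** *Fix $k\ge2$ and $\delta$, and put $\kappa=k(k-1)/\ln(1/\delta)$. As $N\to\infty$,*
$$M_\delta(k,N)=N+\kappa\ln\frac N{\ln N}+O(1).$$
*The lower bound holds for every sequence sufficient for three-type sampling processes that have discount factor $\delta$ and reveal the type in one trial.*

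**Proof.** Put $z=\delta^{1/k}$, so that $\kappa=(k-1)/\ln(1/z)$. All constants below depend only on $k$ and $\delta$. Step 1 proves the upper bound and Step 2 the lower bound.

*Step 1:* By Theorem 1 we may assume $M\le2N$. Let $n=M-N-k+1\ge1$. Fix a level $\lambda$, and put $\alpha=\Pr(T_i\ge2)$ and $\psi=\mathbb Ez^{T_i}$. Then
$$\psi\le(1-\alpha)z+\alpha z^2\le ze^{-(1-z)\alpha}.$$
By (4), every policy with $N$ arms has $\mathbb E\Lambda(D)\ge k\delta\psi^N$. For the Gittins rule with $M$ arms, Lemma 2 gives
$$D_t\le\sum_{|U|<k}\mathbf 1\{T_i\ge2\text{ for all }i\in U\}\Big(kt-\sum_{i\notin U}T_i\Big)^+.$$
By independence,
$$\mathbb E\Lambda(D)\le\frac k\delta\sum_{j<k}(M\alpha)^j\psi^{M-j}\le k\delta\psi^N\cdot\delta^{-2}(1+M\alpha)^{k-1}\psi^n.$$

Now $1+M\alpha\le(2N/n)(1+n\alpha)$, and $(1+x)^{k-1}e^{-(1-z)x}$ is bounded on $x\ge0$. The factor multiplying $k\delta\psi^N$ is therefore at most $C_1(N/n)^{k-1}z^n$.

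If $n\ge\kappa\ln(N/\ln N)+C_2$ with $C_2\ge0$, then $n\ge(\kappa/2)\ln N$, and the factor is at most $C_1(2/\kappa)^{k-1}z^{C_2}$. This is at most 1 for a suitable $C_2$. Lemma 1 then gives $V^G(k,M)\ge V(k,N)$.

*Step 2:* Use Lemma 4 with $q=1$ and $p=1/\ln N\le1/2$. The event $J_M=k-1$ gives, for $M\ge N$,
$$L(M)\ge(Np/k)^{k-1}(1-p)^Mz^M\delta^{k+1}.$$

With $N$ arms, keep each safe arm once it is found, and fill the other slots with untried arms in order. Suppose that all risky arms are bad. If $J_N\ge k$, every slot is always productive. Otherwise let $u$ be the first period with a slot that is not productive, so that $\Lambda(\tilde D)\le k\delta^u$.

Let $l$ be the number of arms that follow the first safe arm, with $l=0$ if there is no safe arm. At least $N-k$ arms are tried before period $u$. At least $l-2k$ of them are tried while a known safe arm occupies a slot, which takes at least $l/k-2$ periods. Counting slots gives $ku\ge N-k+l/k-2$, and hence $u\ge N/k+l/k^2-2$.

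For each $l$, at most $2(l+1)^k$ patterns of safe and risky arms have $J_N<k$. Each has probability at most $(1-p)^N$. Thus we may take
$$\ell=2k\delta^{-2}(1-p)^Nz^N\sum_{l\ge0}(l+1)^k\delta^{l/k^2}=C_3(1-p)^Nz^N.$$
Taking logarithms in $L(M_N)\le\ell$ gives
$$(M_N-N)\Big(\ln\frac1z+\ln\frac1{1-p}\Big)\ge(k-1)\ln\frac N{\ln N}-O(1).$$
The lower bound follows because $\ln(1/(1-p))=O(1/\ln N)$. □

## 4. Switching costs

Suppose now that a cost $c>0$ is paid for operating an arm that was not operated in the preceding period. Banks and Sundaram (1994) showed that optimal indices then fail to exist in general. Bergemann and Välimäki showed that, with infinitely many identical arms, the $k$-rule is optimal once $c$ is deducted from the first reward of each arm. That result has no finite counterpart like Theorem 1, even for $k=1$.

**Theorem 4.** *Fix $k\ge1$, $\delta\in(0,1)$, $c>0$ and $M\ge k$. There is a three-type sampling process in which every size-blind policy that is optimal with infinitely many arms earns strictly less from $M$ arms than the optimal payoff from $2k$ arms. Consequently, no sequence is sufficient for three-type sampling processes with this discount factor and switching cost.*

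**Proof.** Take the process of Section 3.3 with $q=1$, and replace (7) by
$$(1-p)\Big(\eta h-1+\eta(h-1)\frac\delta{1-\delta}\Big)=c+\eta.$$
Let $K$ be the expected discounted number of recalls of abandoned arms. As in Step 1 of Lemma 4, every policy earns at most $(1+\eta)P-cK$. A policy that keeps known good arms and never recalls earns at least $P$.

Consider the relaxed problem in which $c$ is paid only at an arm's first operation. Its initial index satisfies $m_0>1$. Identity (2) and Lemma 3 apply to it, since they require only bounded rewards and $m_0>0$. With infinitely many arms, its optimum is attained without recall. A policy that is optimal with switching costs is therefore optimal in the relaxed problem too. By Lemma 3, it requests $k$ untried arms in every period until it finds a good arm or a request fails.

Put $t^*=\lfloor M/k\rfloor$. With probability $(1-p)^k-O(\eta)$, no arm is good and all $k$ arms tried in period $t^*-1$ are bad. Fewer than $k$ untried arms then remain. In period $t^*$, some slot is either not productive or is filled by recall. The policy thus earns at most
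$$\frac k{1-\delta}-\min\{1,c\}\,\delta^{t^*}(1-p)^k+O(\eta).$$

With $2k$ arms, keep all safe and good arms and replace bad arms by untried ones. Every slot is always productive unless more than $k$ arms are risky. This policy earns at least
$$\frac k{1-\delta}\Big(1-4^k(1-p)^{k+1}\Big).$$
Taking $p$ close to 1 and then $\eta$ small proves the first claim.

The limit argument in Lemma 3 is unaffected by switching costs, so any policy satisfying (1) is optimal with infinitely many arms. The first claim with $M=M_{2k}$ then contradicts (1) at $N=2k$. □

## 5. Conclusion

Treating a finite market as stationary has a cost that can be measured in arms. Without switching costs, doubling the supply of identical arms always covers it, and no smaller constant does so for all $k$. For fixed $k$ and $\delta$, a logarithmic number of extra arms is enough. In both asymptotic regimes, the Gittins rule matches the lower bound for all size-blind policies. With switching costs, no number of extra arms is enough in all environments.

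On the technical side, the Gittins rule loses by holding arms of lasting value in reserve while it consumes arms of temporary value. A shortage can arise only when fewer than $k$ useful arms remain, and a larger supply delays that event. The lower bounds are worst-case statements: the environment varies with the number of arms, and the payoff differences can be small. The exact large-market factor for a given $k$ remains open. For $k=2$, the results above place it between $1.16$ and $3/2$.
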